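# Forwarding the Eavesdropper's Observations in Multiple Access Wiretap Channels with Causal CSI

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two senders causally observe a common i.i.d. state and send confidential messages over a discrete memoryless multiple access channel. We prove a single-letter inner bound on the secrecy capacity region, valid under semantic secrecy. It contains the bound of Chen, Oechtering, Skoglund and Luo, after correction of two parts of that bound to which we give counterexamples, and it is strictly larger for some channels. The gain comes from letting each sender forward to the receiver what the eavesdropper has already seen. Suppose that the receiver knows the state and that the tap is separable, which holds for every eavesdropper who sees both inputs. We then determine the secrecy capacity region in two cases. The first is that of deterministic encoders. The second is that of stochastic encoders with public links whose capacities cover the receiver's uncertainty about the tapped symbols.

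## I. Introduction

Wyner [1] and Csiszár and Körner [2] determined how much information one sender can conceal from an eavesdropper. Strong secrecy for the multiple access channel (MAC) was treated in [3].

With causal channel state information (CSI), a single sender loses nothing by ignoring past states [4]. Two senders can gain by describing past states to the receiver [5], [6]. Their capacity region is unknown in general, although it was recently found when the receiver must also reconstruct the state [7].

Past states are also a source of secret key. Chia and El Gamal [8] used this when the receiver knows the state, and Han and Sasaki [9] gave a unified bound that does not need this assumption. The closest work to ours is that of Chen, Oechtering, Skoglund and Luo [10], extended in [11]. Their inner bound for two senders is the convex hull of three regions, obtained from a Wyner–Ziv key, a Slepian–Wolf key and wiretap coding alone.

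We use one more resource. Inputs that depend on the state reveal part of it to the eavesdropper. Once she has seen a sequence, however, describing it again tells her nothing new, and the description can still help the receiver. This leads to the following results.

- Theorem 1 is an inner bound for every finite channel. It contains the main theorem of [10], with the corrections in Section III, and the secret-message rate of [9].
- Example 1 is a binary-input channel on which our bound is the capacity region and these earlier bounds are not.
- Theorems 2 and 3 give capacity regions for an informed receiver and a separable tap. Theorem 2 assumes deterministic encoders, and Theorem 3 assumes sufficiently large public links. Unlike the capacity theorem of [10], they allow two independent confidential messages and need no degradedness.

Several ingredients are borrowed. Forwarding a deterministic observation comes from the semideterministic relay channel, in particular from the cooperative binning of Kolte, Özgür and Permuter [12]. Here each sender acts as a relay located at the eavesdropper. Joint decoding across blocks is in the spirit of [6] and [13], and the split into open and hidden layers follows [14]. The outer code combines key chaining [8], [15] with reconciliation and privacy amplification [16]. Its keys may depend on earlier codewords, which was identified as an obstacle in [11, Remark 6].

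Section II fixes the model, Section III states the inner bound, and Section IV constructs the code. Section V contains the example and the capacity theorems. The remaining proofs are in the appendices.

## II. Notations and Definitions

Alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. Boldface letters are sequences of length $n$. For $\mathcal J\subseteq\{1,2\}$ we write $X_{\mathcal J}=(X_j)_{j\in\mathcal J}$ for random variables and $R_{\mathcal J}=\sum_{j\in\mathcal J}R_j$ for numbers. Typicality and its standard lemmas are as in [17, Ch. 2].

**Definition 1.** The channel is a memoryless kernel $P_{YZ|X_1X_2S}$ driven by i.i.d. states, whose law $P_S$ has full support. The receiver observes $Y$ and the eavesdropper observes $Z$.

**Definition 2.** In a code of length $n$, sender $j$ holds a uniform message $M_j\in[1:2^{nR_j}]$ and local randomness. These are independent across senders and independent of the states. The input $X_{j,i}$ is a function of them and of $S^i$. The encoders are *deterministic* if there is no local randomness. The receiver estimates $M=(M_1,M_2)$ from $Y^n$.

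**Definition 3.** A rate pair is *achievable* if there are codes whose average error probability and leakage $I(M;Z^n)$ tend to zero. The closure of the set of achievable pairs is $\mathcal C$, or $\mathcal C_{\rm det}$ for deterministic encoders. *Semantic secrecy* means that the leakage tends to zero uniformly over all distributions of $M$.

## III. Main Results

Consider joint distributions of the form

$$P_SP_{V_0V_1|S}\,P_{Q_0U_0}\prod_{j=1}^2\Big(P_{Q_j|Q_0}P_{U_j|Q_0U_0Q_j}P_{X_j|Q_0U_0Q_jU_jS}\Big)P_{YZ|X_1X_2S}.\tag{1}$$

Group the auxiliary variables into three *open layers* and three *hidden layers*:

$$A_0=(V_0,Q_0),\quad A_j=Q_j,\qquad B_0=(V_1,U_0),\quad B_j=U_j\qquad(j=1,2).$$

Write $A=(A_0,A_1,A_2)$ and $B=(B_0,B_1,B_2)$. Choose arbitrary *forwarded variables*

$$G_j=g_j(A_0,B_0,A_j,B_j),\qquad j=1,2.$$

Order the layers by $A_0<A_j<B_j$ and $A_0<B_0<B_j$. A set $\mathcal L$ of layers is an *upper set* if it contains everything above each of its members. Let $G(\mathcal L)$ collect those $G_j$ for which $A_j\notin\mathcal L$.

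Give $A_k$ a rate $\alpha_k\ge0$ and $B_k$ a rate $\beta_k\ge0$, and let $r(\mathcal L)$ be the total rate of the layers in $\mathcal L$. We require

$$\alpha_0\ge I(V_0;S),\qquad \alpha_0+\beta_0=I(V_0,V_1;S),\tag{2}$$

$$r(\mathcal L)\le I\big(\mathcal L;\,Y,G(\mathcal L)\,\big|\,\mathcal L^c\big)\quad\text{for every upper set }\mathcal L,\tag{3}$$

and, for $j=1,2$ and every nonempty $\mathcal J\subseteq\{1,2\}$,

$$R_j\le\alpha_j+\beta_j,\qquad R_{\mathcal J}\le\Gamma(\mathcal J):=\beta_0+\beta_{\mathcal J}-I(B_0,B_{\mathcal J};Z,G_1,G_2|A).\tag{4}$$

Let $\mathcal R$ be the closed convex hull of the nonnegative pairs that satisfy (2)–(4) for some such choice. Let $\mathcal R^\circ\subseteq\mathcal R$ be the region obtained without forwarding, that is, with $G_1$ and $G_2$ constant.

**Theorem 1.** *For every channel in Definition 1, $\mathcal R\subseteq\mathcal C$. The inclusion remains true under maximal error probability and semantic secrecy.*

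The pair $(V_0,V_1)$ describes the state, and the senders convey past descriptions together through $(Q_0,U_0)$. The variable $Q_j$ carries new data at rate $\alpha_j$, and it also carries the past of $G_j$. The leakage of $G_j$ is charged once in (4), and there is no further charge for forwarding it.

We next compare $\mathcal R$ with the region $\mathcal R^{CSI}=\operatorname{conv}(\mathcal R_1\cup\mathcal R_2\cup\mathcal R_3)$ of [10, Theorem 1], using the notation of that paper. Two parts of it need correction.

- In $\mathcal R_3$, the state must not simply be deleted from the conditioning of the leakage terms, since the eavesdropper may learn its description. We replace $S$ by $V$ in these terms.
- In $\mathcal R_{22}$, we take the key budget to be $H(S|Z,U_1)$, as in [11]. We also add the following condition for joint decodability of the two codebooks, and treat $\mathcal R_{23}$ symmetrically:

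$$R_1+R_2\le I(U_1,U_2;Y)-I(U_2;Z|S,U_1)+R_{21}-R_{12}.\tag{5}$$

**Proposition 1.** *As printed in [10], each of $\mathcal R_3$ and $\mathcal R_{22}$ contains pairs outside $\mathcal C$ for some channel. For every channel, $\mathcal R^\circ$ contains $\mathcal R_1$, $\mathcal R_{21}$ and the corrected $\mathcal R_{22},\mathcal R_{23},\mathcal R_3$. With one sender it also contains the secret-message rate of [9, Theorem 3].*

Appendix C proves this. Example 1 shows that $\mathcal R$ can be strictly larger than $\mathcal R^\circ$.

## IV. Coding Scheme for Region $\mathcal R$

The scheme consists of an inner code and an outer code. An *inner code* of length $N$ uses a public random codebook $\mathsf C$ of finite range, independent of the states and the data. Sender $j$ causally encodes a uniform string $W_j\in\{0,1\}^{w_j}$, and the two strings are independent. Afterwards both senders compute a function $K$ of $(S^N,\mathsf C)$. Put $W=(W_1,W_2)$. Call sender $j$ *active* if $P_{Y|X_1X_2S}$ depends on $x_j$.

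The outer code, constructed in Appendix B, gives the following lemma.

**Lemma 1.** *Suppose that for every $\epsilon>0$ there is an inner code with*

$$w_j\ge NR_j,\quad\text{and } w_j=0\text{ if sender $j$ is inactive},\tag{6}$$

$$H(W,K|Y^N,\mathsf C)\le N\epsilon,\tag{7}$$

$$H(W_{\mathcal J},K|Z^N,\mathsf C)\ge N(R_{\mathcal J}-\epsilon)\quad\text{for all }\mathcal J\neq\emptyset.\tag{8}$$

*Then $(R_1,R_2)\in\mathcal C$, also under maximal error probability and semantic secrecy.*

Fix a choice satisfying (1)–(4), a number $\tau\in(0,1)$ and a number $m$ of blocks. Each block has length $n$, so $N=mn$. The typicality parameters are taken small enough that the slack in each typicality estimate is below $\tau$.

*Indices and Records:* In every block, $A_k$ has an index $i_k$ of $\lceil n\alpha_k\rceil$ bits and $B_k$ has an index $l_k$ of $\lceil n\beta_k\rceil$ bits. The exception is $i_0$, which has $\lceil n(\alpha_0+\tau)\rceil$ bits. The string $W_j$ consists of the pairs $(i_j,l_j)$ of all blocks, and $K$ consists of the pairs $(i_0,l_0)$.

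The *record* of a layer after block $b$ lists the indices of that layer and of all layers below it in blocks $1,\dots,b$. For $A_j$ and $B_j$ with $j=1,2$, it also lists the sequences $\mathbf g_{j,1},\dots,\mathbf g_{j,b}$ defined below. Thus the record of a layer determines the records below it.

*Codebook Generation:* For block $b$, each layer receives a separate codebook for every possible value of its record after block $b-1$:

- for $A_0$, one word $\mathbf q_0\sim P_{Q_0}^n$ and words $\mathbf v_0(i_0)\sim P_{V_0}^n$;
- for $B_0$, one word $\mathbf u_0\sim P^n_{U_0|Q_0}$ and words $\mathbf v_1(i_0,l_0)\sim P^n_{V_1|V_0}$;
- for $A_j$, words $\mathbf q_j(i_j)\sim P^n_{Q_j|Q_0}$;
- for $B_j$, words $\mathbf u_j(i_j,l_j)\sim P^n_{U_j|Q_0U_0Q_j}$.

Every word is drawn independently, given the corresponding words of the lower layers.

*Encoding:* In block $b$ the senders use the codebooks selected by the true records. Sender $j$ reads $(i_j,l_j)$ from $W_j$ and generates its input symbol by symbol through $P_{X_j|Q_0U_0Q_jU_jS}$.

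At the end of the block, both senders select the first $(i_0,l_0)$ for which $(\mathbf v_0,\mathbf v_1,\mathbf s_b)$ is typical, or a default pair if there is none. Sender $j$ then applies $g_j$ symbolwise to obtain $\mathbf g_{j,b}$.

A two-layer codebook covers the state with probability tending to one when its first rate exceeds $I(V_0;S)$ and its total rate exceeds $I(V_0,V_1;S)$. This follows, for instance, from [14, Lemma 4], and both conditions hold by (2). The transmitted words $\mathbf q_k,\mathbf u_k$ are i.i.d. and independent of $(\mathbf s_b,\mathbf v_0,\mathbf v_1)$. By the conditional typicality lemma, all true sequences of each block are therefore jointly typical with probability tending to one.

*List Decoding:* We use the following form of Fano's inequality. If $\Xi$ has $2^{O(n)}$ values and lies, with probability tending to one, in a list determined by $\Theta$, then

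$$H(\Xi|\Theta)\le\log\big(1+\mathbb E|\text{list}|\big)+o(n).\tag{9}$$

A *path* is a value of $(W,K)$. Together with $\mathsf C$, it recursively determines codewords, forwarded sequences and records. The receiver lists the paths whose codewords are typical with $\mathbf y_b$ in every block.

For a path, let $\mathcal L_b$ be the set of layers whose record after block $b$ differs from the true one. These are upper sets, and $\emptyset=\mathcal L_0\subseteq\dots\subseteq\mathcal L_m$. Fix one of the at most $64^m$ such chains. We count the listed paths that follow it block by block, conditioning on the true transmission and on the codebooks of earlier blocks. Let $r$ be the sum of the six rates.

There are at most six blocks with $\mathcal L_b\ne\mathcal L_{b-1}$. In each of them, a partial path has at most $2^{n(r+1)}$ extensions for large $n$.

Now let $\mathcal L_b=\mathcal L_{b-1}=\mathcal L$. The indices and words outside $\mathcal L$ are the true ones, so there are at most $2^{n(r(\mathcal L)+\tau)+6}$ extensions. The words in $\mathcal L$ come from codebooks attached to false records, which the senders never consult. Since the law of the layers factorizes along their order, these words have conditional law $P^n_{\mathcal L|\mathcal L^c}$.

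To follow the chain, the extension must reproduce the true $\mathbf g_{j,b}$ whenever $A_j\notin\mathcal L$. Its words must then be jointly typical with $\mathbf y_b$ and with these true sequences. By the joint typicality lemma, this has probability at most

$$2^{-n(I(\mathcal L;Y,G(\mathcal L)|\mathcal L^c)-\tau)}.$$

By (3), the expected number of surviving extensions is at most $2^{3n\tau}$ for large $n$.

Multiplying over the blocks bounds the expected list size by $64^m2^{6n(r+1)+3N\tau}$. Hence (9) gives

$$\tfrac1N H(W,K|Y^N,\mathsf C)\le3\tau+6(r+1)/m+o(1).$$

This is (7) when $\tau$ is small and $m$ and $n$ are large.

Condition (8) is proved in Appendix A. The first part of (6) follows from (4). If sender $j$ is inactive, (3) with $\mathcal L=\{A_j,B_j\}$ forces $\alpha_j=\beta_j=0$, which gives the second part. Lemma 1 and time sharing now prove Theorem 1. ∎

## V. Examples and Applications

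**Example 1.** Let the inputs be binary and let $S\sim\mathrm{Bernoulli}(5/6)$. The eavesdropper sees $Z=(SX_1,SX_2)$. The receiver sees $S$ and the output of a binary erasure channel with input $S(X_1\oplus X_2)$ and erasure probability $1/2$. Then

$$\mathcal C=\mathcal C_{\rm det}=\mathcal R=\{(R_1,R_2)\ge0:\ R_1+R_2\le5/12\}.$$

In contrast, every pair in $\mathcal R^\circ$ has $R_1+R_2<0.405<5/12$. The same is true of $\mathcal R^{CSI}$, even as printed in [10]. Fixing $X_2=0$ gives the same separation from the single-sender bound of [9]. Appendix E contains the proof.

### Separable Taps and Deterministic Encoders

**Definition 4.** The receiver is *informed* if $S$ is a component of $Y$. The tap is *separable* if there are functions $G_j=\gamma_j(X_j,S)$, $j=1,2$, such that $Z$ determines $(G_1,G_2)$ and $P_{Z|X_1X_2S}$ depends on the inputs only through $(G_1,G_2)$.

For instance, $Z=(X_1,X_2,Z')$ is separable for every kernel $P_{Z'|X_1X_2S}$. The definition imposes no ordering between $Y$ and $Z$.

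For a distribution

$$P_SP_UP_{Q_1|U}P_{Q_2|U}P_{X_1|UQ_1S}P_{X_2|UQ_2S}P_{YZ|X_1X_2S}\tag{10}$$

and sets $\mathcal I\subseteq\mathcal J\subseteq\{1,2\}$, define

$$\Psi(\mathcal J,\mathcal I)=I(X_{\mathcal J};Y,G_{\mathcal I}\,|\,S,U,Q_{\mathcal I},X_{\mathcal J^c}).$$

**Theorem 2.** *Let the receiver be informed and the tap separable. Then $\mathcal C_{\rm det}$ is the set of nonnegative pairs for which some distribution (10) satisfies $R_{\mathcal J}\le\Psi(\mathcal J,\mathcal I)$ for all $\mathcal I\subseteq\mathcal J$, and*

$$I(X_1,X_2,S;Z|U,Q_1,Q_2)\le H(S).\tag{11}$$

*It suffices to take $|\mathcal U|\le10$ and $|\mathcal Q_j|\le|\mathcal S||\mathcal X_j|+4$.*

For one sender, the two rate bounds have the form of those for the relay channel in [12], with $Q_1$ in the role of the relay input. Secrecy enters only through (11).

### Stochastic Encoders with Public Links

Give sender $j$ an additional discrete memoryless channel $X_j'\to Y_j'$ to the receiver, of capacity $c_j$. The two links operate independently of each other and of the original channel and its state. They are *public*: the eavesdropper sees $X_1'$ and $X_2'$. In the next theorem, $X_j,Y,Z,G_j$ refer to the original channel.

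**Theorem 3.** *Let the receiver be informed and the tap separable. Suppose that*

$$H(G_j|Y)\le c_j\quad\text{for $j=1,2$ and all input laws }P_{X_1|S}P_{X_2|S}.\tag{12}$$

*Then the channel with public links has $\mathcal C=\mathcal R$. This region consists of the pairs $R_j=\rho_j+\sigma_j$, with $\rho_j,\sigma_j\ge0$, such that*

$$\begin{aligned}\sigma_1+\sigma_2&\le H(S|Z,U),\\ \rho_{\mathcal J}+\sigma_{\mathcal J\setminus\mathcal I}&\le c_{\mathcal J\setminus\mathcal I}+I(X_{\mathcal J};Y|S,U,G_{\mathcal I},X_{\mathcal J^c})\quad\text{for all }\mathcal I\subseteq\mathcal J,\end{aligned}\tag{13}$$

*for some $P_SP_UP_{X_1|US}P_{X_2|US}$ with $|\mathcal U|\le10$.*

For example, (12) holds if the receiver sees each $G_j$ through an erasure channel with erasure probability $e$, and $c_j\ge e\log|\mathcal G_j|$. We do not determine the general stochastic-encoder region when (12) fails. Theorems 2 and 3 are proved in Appendix D.

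## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[3] M. H. Yassaee and M. R. Aref, "Multiple access wiretap channels with strong secrecy," *IEEE Inf. Theory Workshop*, 2010.

[4] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Dev.*, 1958.

[5] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Common state," *IEEE Trans. Inf. Theory*, 2013.

[6] M. Li, O. Simeone and A. Yener, "Multiple access channels with states causally known at transmitters," *IEEE Trans. Inf. Theory*, 2013.

[7] A. Lapidoth and B. Ni, "Rates and nearly-lossless state over a multi-access channel with causal state information," arXiv:2610.41860.

[8] Y.-K. Chia and A. El Gamal, "Wiretap channel with causal state information," *IEEE Trans. Inf. Theory*, 2012.

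[9] T. S. Han and M. Sasaki, "Wiretap channels with causal and non-causal state information: Revisited," *IEEE Trans. Inf. Theory*, 2021.

[10] Y. Chen, T. Oechtering, M. Skoglund and Y. Luo, "On strong secrecy for multiple access channel with states and causal CSI," arXiv:2305.01393.

[11] Y. Chen, T. Oechtering, M. Skoglund and Y. Luo, "On strong secrecy for multiple access channels with states and causal CSI," arXiv:2306.14323.

[12] R. Kolte, A. Özgür and H. Permuter, "Cooperative binning for semideterministic channels," *IEEE Trans. Inf. Theory*, 2016.

[13] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, 2011.

[14] Z. Goldfeld, P. Cuff and H. Permuter, "Wiretap channels with random states non-causally available at the encoder," *IEEE Trans. Inf. Theory*, 2020.

[15] S. M. Shah and V. Sharma, "Achieving Shannon capacity region as secrecy rate region in a multiple access wiretap channel," arXiv:1410.8794.

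[16] U. Maurer and S. Wolf, "Information-theoretic key agreement: From weak to strong secrecy for free," *EUROCRYPT*, 2000.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[18] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

## Appendix A: Security Analysis of Section IV

In block $b$ we give the eavesdropper

$$E_b=(i_{0,b},i_{1,b},i_{2,b},\mathbf g_{1,b},\mathbf g_{2,b},\mathbf z_b).$$

Write $G=(G_1,G_2)$. All entropies of code variables are conditioned on $\mathsf C$. We omit errors of $O(n\tau)+o(n)$ per block.

The past $E^{b-1}$ determines the records of all open layers. Together with the three open indices, it therefore determines the open words of block $b$. This is the reason that forwarding has no secrecy cost. By typicality and (9),

$$H(E_b|E^{b-1})\le n\big(\alpha_0+\alpha_1+\alpha_2+H(Z,G|A)\big).$$

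Given $(W,S^N)$, all codewords are fixed and $Z^N$ is generated memorylessly. Thus

$$H(E_b|E^{b-1},W,S^N)=nH(Z|A,B,S).$$

Since $(W,K)$ determines all codewords, typicality also gives

$$H(S^N|W,K,E^m)\le NH(S|A,B,Z).$$

As $K$ is a function of $S^N$, we have

$$H(W,K|E^m)=H(W)+H(S^N)-I(W,S^N;E^m)-H(S^N|W,K,E^m).$$

The three estimates above turn this into

$$\begin{aligned}\tfrac1NH(W,K|E^m)&\ge\beta_1+\beta_2-\alpha_0+H(S)-H(Z,G|A)+H(Z|A,B,S)-H(S|A,B,Z)\\&\overset{(a)}=\beta_1+\beta_2-\alpha_0+I(V_0,V_1;S)-I(B;Z,G|A)\\&\overset{(b)}=\Gamma(\{1,2\}).\end{aligned}$$

Step (a) uses $H(Z|A,B,S)-H(S|A,B,Z)=H(Z,G|A,B)-H(S|V_0,V_1)$, and step (b) uses (2).

Next reveal $W_1$, $K$ and the indices $l_{2,1},\dots,l_{2,b-1}$. Then only $l_{2,b}$ is unknown in block $b$. List its values for which $\mathbf u_2$ is typical with the other layers and with $(\mathbf z_b,\mathbf g_{1,b},\mathbf g_{2,b})$. Put $d=I(B_2;Z,G|A,B_0,B_1)$.

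Each false word is conditionally independent of the true transmission given the lower layers. The expected list size is therefore at most $1+2^{n(\beta_2-d+2\tau)}$. By (9) and the chain rule,

$$H(W_2|W_1,K,E^m)\le N[\beta_2-d]^+.$$

Since $\Gamma(\{1,2\})-(\beta_2-d)=\Gamma(\{1\})$, subtraction yields

$$\tfrac1NH(W_1,K|E^m)\ge\min\{\Gamma(\{1,2\}),\Gamma(\{1\})\}\ge R_1.$$

Sender 2 is symmetric. As $E^m$ contains $Z^N$, condition (8) follows. ∎

## Appendix B: Proof of Lemma 1

If neither sender is active, then $R_1=R_2=0$ and there is nothing to prove.

An active sender can reach the receiver at a fixed positive rate, with exponentially small maximal error. Indeed, fix a state and an input of the other sender at which two of its inputs give different output laws. Two maps from states to inputs that differ only in this way form a channel of positive capacity.

*Step 1: One frame.* Run the inner code $\nu$ times, with independent inputs and codebooks. Put $\xi_j=(W_j^\nu,K^\nu)$ and $\zeta=(Z^{\nu N},\mathsf C^\nu)$.

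Each active sender then transmits a random bin index of $\xi_j$ with $\lceil2\nu N\epsilon\rceil$ bits. This takes $O(\epsilon)\nu N$ channel uses, with a constant that depends only on the channel. By (7) and the Slepian–Wolf theorem, the receiver recovers $\xi=(\xi_1,\xi_2)$ with error probability exponentially small in $\nu$. If one sender is inactive, its $\xi_j$ is part of the other's. We reveal the bin indices, denoted by $F$, to the eavesdropper.

Sender $j$ computes a pad $\Pi_j$ by applying a uniformly random function to $\xi_j$, independently for the two senders. The pad has

$$\ell_j=\lfloor\nu N[R_j-7\epsilon]^+\rfloor$$

bits. Let $\ell=\ell_1+\ell_2$.

By (8) and Hoeffding's inequality, outside an event of exponentially small probability,

$$P(\xi_{\mathcal J}|\zeta)\le2^{-\nu N(R_{\mathcal J}-2\epsilon)}\quad\text{for all }\mathcal J\ne\emptyset.$$

Fix the binning, a value of $\zeta$ and a value $f$ of $F$. Restrict $P(\cdot|\zeta)$ to those $\xi$ that satisfy these bounds and have $F=f$. Let $\mu_f$ be the remaining mass.

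The mass mapped to a given pair of pads has mean $\mu_f2^{-\ell}$. To bound its variance, take two values $\xi,\xi'$ and let $\mathcal J=\{j:\ell_j>0,\ \xi_j=\xi_j'\}$. Their indicators have covariance zero if $\mathcal J=\emptyset$, and at most $2^{-2\ell+\ell_{\mathcal J}}$ otherwise. Summing over the at most three nonempty sets $\mathcal J$ bounds the variance by

$$3\mu_f2^{-2\ell-5\nu N\epsilon}.$$

Now sum the standard deviations over the $2^\ell$ pad values and the at most $2^{4\nu N\epsilon+2}$ values of $f$. By the Cauchy–Schwarz inequality, the result is at most $(12\cdot2^{-\nu N\epsilon})^{1/2}$.

Markov's inequality therefore lets us fix the codebooks, bins and hash functions so that, for some $\delta$ exponentially small in $\nu$, the frame has two properties under uniform inputs:

- its decoding error probability is at most $\delta$;
- the joint law of the eavesdropper's view and $(\Pi_1,\Pi_2)$ is within $\delta$, in total variation, of the law of that view together with independent uniform pads.

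*Step 2: Chaining.* Use this frame at times $t=0,1,\dots,\bar t$. Frame 0 has locally random inputs. In frame $t\ge1$, the first $\ell_j$ bits of $W_j^\nu$ are $M_{j,t}\oplus\Pi_{j,t-1}$, where $M_{j,t}$ is the next part of the message. The other bits are locally random. There is room for this by (6).

Fix any value of the whole message. We claim that the views of frames $0,\dots,t$ and the pads of frame $t$ are within $(t+1)\delta$ of independent uniform-input views together with independent uniform pads.

For $t=0$ this is Step 1. For the induction, replace the earlier views and the pads of frame $t-1$ by their ideal versions, at cost $t\delta$. The inputs of frame $t$ are then uniform and independent of the earlier views, so Step 1 applies again.

It follows that frame $t$ is decoded incorrectly with probability at most $(t+1)\delta$. If all frames are decoded, the receiver knows all pads and messages.

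Moreover, the eavesdropper's output law is within $(\bar t+1)\delta$ of a law that does not depend on the message. This distance is exponentially small in the blocklength. Continuity of entropy then gives vanishing leakage, uniformly over message distributions.

Intermediate blocklengths are filled with constant inputs. Letting $\nu\to\infty$, then $\bar t\to\infty$ and $\epsilon\to0$, proves the lemma. ∎

## Appendix C: Proof of Proposition 1

The symbols $V,U,U_1,U_2,R_{SUM}$ and the nonnegative splitting rates $R_{11},R_{12},R_{21},R_{22}$ are those of [10].

*Counterexample to $\mathcal R_3$.* Let $S$ be a uniform bit and $Y=Z=(X_1\oplus S,X_2)$. Take independent uniform bits $U=X_2$ and $U_1=X_1$, a constant $U_2$, and $V=S$. Then $R_{SUM}=1$ and $I(U_1;Z|U)=0$, so $(1,0)\in\mathcal R_3$. But $Y=Z$ forces $\mathcal C=\{(0,0)\}$.

*Counterexample to $\mathcal R_{22}$.* Let $H(S)=1/2$ and $Y=(S,X_1\oplus X_2)$. Let $Z$ consist of $X_1$ and a copy of $X_2$ erased with probability $1/2$. Uniform bits $U_j=X_j$ put $(1/2,1/2)$ in the closure of $\mathcal R_{22}$.

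Consider codes whose rates approach this pair. Fano's inequality forces $H(X_1^n\oplus X_2^n|M,S^n)=o(n)$. The inputs are independent given $(M,S^n)$, so $H(X_1^n,X_2^n|M,S^n)=o(n)$. Hence

$$I(M;Z^n|S^n)\ge H(X_1^n|S^n)+\tfrac12H(X_2^n|S^n)-o(n)\ge\tfrac34n-o(n).$$

Secrecy gives $I(M;Z^n|S^n)\le I(M;Z^n)+H(S^n)=n/2+o(n)$, a contradiction.

In the inclusions below, $U_j$ keeps its role unless stated otherwise. The rate $\alpha_0$ is fixed by (2). Other unspecified variables are constant, and other unspecified rates are zero. Put $\theta=H(S|U_1,U_2,Y)$.

*Regions $\mathcal R_{11}$ and $\mathcal R_{21}$.* A pair in either region satisfies $R_{\mathcal J}+[a(\mathcal J)-\kappa]^+\le b(\mathcal J)$, with $\kappa\ge0$ and the following values.

| | $\mathcal R_{11}$ | $\mathcal R_{21}$ |
|---|---|---|
| $a(\mathcal J)$ | $I(U_{\mathcal J};Z\mid S,U)$ | $I(U_{\mathcal J};Z\mid S)$ |
| $b(\{j\})$ | $I(U_j;Y\mid V,U,U_{3-j})$ | $I(U_j;Y\mid U_{3-j})$ |
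| $b(\{1,2\})$ | $R_{SUM}$ | $I(U_1,U_2;Y)-\theta$ |
| $\kappa$ | $I(V;Y)-I(V;U,Z)$ | $H(S\mid Z)$ |

Here $R_{SUM}=\min\{I(U_1,U_2;Y|V,U),\ I(V,U,U_1,U_2;Y)-I(V;S)\}$. By conditional independence, $[a-\kappa]^+$ is superadditive and $b$ is subadditive. We can therefore choose $\beta_1,\beta_2$ with

$$R_{\mathcal J}+[a(\mathcal J)-\kappa]^+\le\beta_{\mathcal J}\le b(\mathcal J)\quad\text{for all }\mathcal J\neq\emptyset.$$

For $\mathcal R_{11}$, take $Q_0=U$, $V_1=V$ and $\beta_0=I(V;Y)$. Then (3) follows from $\beta_{\mathcal J}\le b(\mathcal J)$ and $I(V;Y)\le I(V;Y|U)$. Condition (4) follows from $I(V,U_{\mathcal J};Z|U)\le I(V;U,Z)+a(\mathcal J)$.

For $\mathcal R_{21}$, take $V_1=S$ and $\beta_0=H(S)$. Then (3) follows from the independence of $S$ and $(U_1,U_2)$ and from $I(S,U_1,U_2;Y)=H(S)+b(\{1,2\})$. Also $\Gamma(\mathcal J)=\beta_{\mathcal J}+\kappa-a(\mathcal J)$, which gives (4).

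*Region $\mathcal R_{12}$.* Move $U_1$ to the open layer $Q_1$, leaving $B_1$ constant. Put $a=I(U_2;Z|S,U,U_1)$ and take

$$Q_0=U,\quad V_1=V,\quad\beta_0=I(V;Y),\quad\alpha_1=R_1,\quad\beta_2=R_2+[a-R_{21}]^+.$$

The inequalities of $\mathcal R_{12}$ give $\alpha_1\le b(\{1\})$, $\beta_2\le b(\{2\})$ and $\alpha_1+\beta_2\le R_{SUM}$. These imply (3) as before. They also give

$$\Gamma(\{1\})=I(V;Y)-I(V;Z,U,U_1)\ge R_1+R_{21}.$$

Thus $\Gamma(\{2\})=\Gamma(\{1,2\})\ge\Gamma(\{1\})+\beta_2-a\ge R_1+R_2$.

*Corrected $\mathcal R_{22}$.* Decrease $R_{12}$ and $R_{22}$ until their sum is $\theta$. Again move $U_1$ to $Q_1$. Put $a=I(U_2;Z|S,U_1)$ and take

$$V_1=S,\quad\beta_0=H(S)-R_{12},\quad\alpha_1=R_1,\quad\beta_2=R_2+[a-R_{21}-R_{22}]^+.$$

The inequalities of the region, including (5), give

$$\alpha_1\le I(U_1;Y|U_2),\qquad\beta_2\le I(U_2;Y|U_1)-R_{22},\qquad\alpha_1+\beta_2\le I(U_1,U_2;Y)-\theta.$$

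These imply (3), because $I(S;Y|U_1,U_2)=H(S)-\theta$. The key budget gives

$$\Gamma(\{1\})=H(S|Z,U_1)-R_{12}\ge R_1+R_{21}+R_{22},$$

and (4) follows as in the previous case. The regions $\mathcal R_{13}$ and $\mathcal R_{23}$ are symmetric.

*Corrected $\mathcal R_3$.* Repeat the arguments for $\mathcal R_{11},\mathcal R_{12},\mathcal R_{13}$ with $V_0=V$, constant $V_1$ and $\beta_0=\kappa=0$, replacing $S$ by $V$ in $a$.

*The bound of [9].* In our notation it equals $\min\{d_1,\ d_2-I(B;Z|A)\}$. Here $A=(V_0,Q_1)$, $B=(V_1,U_1)$, each of $V_0,V_1$ is $S$ or constant, and

$$d_1=I(A,B;Y)-I(V_0,V_1;S),\qquad d_2=I(B;Y|A)-[I(V_0;S)-I(A;Y)]^+.$$

When this rate is nonnegative, take $\beta_0=\min\{d_2,I(V_1;S|V_0)\}$, $\beta_1=d_2-\beta_0$ and $\alpha_1=d_1-\beta_1\ge0$. Condition (4) is immediate. Condition (3) follows from the data processing inequalities $I(V_0;Y)\le I(V_0;S)$, $I(V_0,V_1;Y)\le I(V_0,V_1;S)$ and $I(V_1;Y|A)\le I(V_1;S|V_0)$. ∎

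## Appendix D: Proofs of Theorems 2 and 3

We first specialize Theorem 1. For a distribution (10), put $\eta_j=H(G_j|S,U,Q_j)$.

**Lemma 2.** *Let the receiver be informed and the tap separable. A nonnegative pair belongs to $\mathcal R$ if there are $\alpha_j,\beta_j\ge0$ with $R_j\le\alpha_j+\beta_j$ such that, for all $\mathcal I\subseteq\mathcal J$,*

$$\beta_{\mathcal J}+\alpha_{\mathcal J\setminus\mathcal I}\le\Psi(\mathcal J,\mathcal I),\tag{14}$$

$$R_{\mathcal J}\le\beta_{\mathcal J}-\eta_{\mathcal J}+H(S|Z,U,Q_1,Q_2).\tag{15}$$

*The corresponding inner code needs no local randomness.*

*Proof.* Take $Q_0=U$, $V_1=S$, constant $V_0$ and $U_0$, $\alpha_0=0$ and $\beta_0=H(S)$. Let $U_j$ be a random map $\mathcal S\to\mathcal X_j$, drawn given $(U,Q_j)$, whose value at $s$ has law $P_{X_j|U,Q_j,S=s}$. Send $X_j=U_j(S)$ and forward $G_j=\gamma_j(U_j(S),S)$.

The upper sets that avoid $A_0$ and $B_0$ have the form

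$$\{B_j:j\in\mathcal J\}\cup\{A_j:j\in\mathcal J\setminus\mathcal I\}.$$

For these, (3) is (14), because the senders' variables are independent given $(S,U)$. An upper set containing $B_0$ has $\mathcal J=\{1,2\}$. Adding $B_0$ adds $H(S)$ to both sides of (3), since $Y$ contains $S$. Adding $A_0$ leaves the left side unchanged and does not decrease the right side.

Finally, separability gives $I(U_{\mathcal J};Z|S,U,Q_1,Q_2)=\eta_{\mathcal J}$, so the bound $R_{\mathcal J}\le\Gamma(\mathcal J)$ becomes (15). ∎

*Achievability in Theorem 2.* Condition (11) is equivalent to

$$\eta_1+\eta_2\le H(S|Z,U,Q_1,Q_2).$$

Thus Lemma 2 applies with $\alpha_j=0$ and $\beta_j=R_j$. It remains to remove the local randomness of the outer code.

Suppose first that $H(S|Z,U,Q_1,Q_2)>0$. Then some output $z$ is possible under two different states, for suitable inputs. Hence there are deterministic maps $X_j=x_j(S)$ with $H(S|Z)>0$. Use them in a preliminary period.

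By privacy amplification [18, Ch. 17], hashing these states at any rate below $H(S|Z)$ gives common bits that are exponentially close to uniform and independent of the eavesdropper's view. The senders use disjoint parts of these bits in place of local randomness.

Since $w_j\le N(R_j+\epsilon)$, the outer code needs $O(\nu N)$ random bits in frame 0 and $O(\epsilon)\nu N$ in each later frame. The preliminary period therefore occupies a fraction $O(1/\bar t+\epsilon)$ of the time, which tends to zero.

Suppose instead that $H(S|Z,U,Q_1,Q_2)=0$. Then $\eta_1=\eta_2=0$, so $G_j$ is a function of $(S,U,Q_j)$. Use an ordinary MAC code over the maps $U_j$, with a fixed time-sharing sequence for $(U,Q_1,Q_2)$. It achieves the rates $R_{\mathcal J}\le\Psi(\mathcal J,\mathcal J)$. By separability, the law of $Z^n$ does not depend on the messages.

*Achievability in Theorem 3.* The channel with links has the separable tap $\bar G_j=(G_j,X_j')$. Apply Lemma 2 to it with $Q_j=X_j'$, chosen capacity-achieving and independent of all other variables.

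Let $\Phi(\mathcal J,\mathcal I)$ denote the mutual information in (13). Then $\eta_j=H(G_j|S,U)$ and

$$\Psi(\mathcal J,\mathcal I)=c_{\mathcal J\setminus\mathcal I}+\eta_{\mathcal I}+\Phi(\mathcal J,\mathcal I).$$

Take $\beta_j=\rho_j+\eta_j$ and $\alpha_j=[\sigma_j-\eta_j]^+$. Then $R_j\le\alpha_j+\beta_j$, and (15) follows from the first line of (13). Condition (14) becomes

$$\rho_{\mathcal J}+\sum_{j\in\mathcal J\setminus\mathcal I}\max\{\sigma_j,\eta_j\}\le c_{\mathcal J\setminus\mathcal I}+\Phi(\mathcal J,\mathcal I).$$

Let $\mathcal D=\{j\in\mathcal J\setminus\mathcal I:\sigma_j<\eta_j\}$. By the chain rule and (12),

$$\eta_{\mathcal D}-c_{\mathcal D}\le I(G_{\mathcal D};Y|S,U,G_{\mathcal I},X_{\mathcal J^c})=\Phi(\mathcal J,\mathcal I)-\Phi(\mathcal J,\mathcal I\cup\mathcal D).$$

Adding this to (13) for the pair $(\mathcal J,\mathcal I\cup\mathcal D)$ gives the required inequality.

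*Cardinalities.* In Theorem 2, fix $U=u$ and the conditional laws of sender 2. The law $P_{X_1|U=u,S}$, the three quantities $\Psi(\mathcal J,\mathcal I)$ with $1\in\mathcal I$, and the left side of (11) are averages over $Q_1$. The remaining quantities depend on sender 1 only through that law.

Carathéodory's theorem gives the bound on $|\mathcal Q_1|$, and then the bound on $|\mathcal Q_2|$. In each theorem, nine quantities are averaged over $U$, so $|\mathcal U|\le10$ suffices. The distributions therefore range over compact sets, and vanishing errors in the converses can be removed by taking a subsequence.

*A common converse step.* Take any sequence of reliable and secure codes for a separable tap. Let $i$ be a uniform time index, and put

$$U=(i,S^{i-1}),\qquad Q_j=G_j^{i-1}.$$

The other single-letter variables are those at time $i$. Given $U$, the current state and the two senders' private data are mutually independent. Hence the joint law has the form (10). Fano's inequality gives

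$$\begin{aligned}H(M_{\mathcal J}|S^n,G_{\mathcal I}^n)&\overset{(a)}\le I(M_{\mathcal J};Y^n|S^n,G^n_{\mathcal I},X^n_{\mathcal J^c})+o(n)\\&\le\sum_{i=1}^n\Big[H(Y_i|S^i,G^i_{\mathcal I},X_{\mathcal J^c,i})-H(Y_i|X_{1,i},X_{2,i},S_i)\Big]+o(n)\\&=nI(X_{\mathcal J};Y|S,U,Q_{\mathcal I},G_{\mathcal I},X_{\mathcal J^c})+o(n),\end{aligned}\tag{16}$$

where (a) also uses the independence of the senders given $S^n$.

*Converse for Theorem 2.* We have

$$I(M_{\mathcal J};G^n_{\mathcal I}|S^n)\le H(G^n_{\mathcal I}|S^n)\le nH(G_{\mathcal I}|S,U,Q_{\mathcal I}).$$

Adding this to (16) gives $R_{\mathcal J}\le\Psi(\mathcal J,\mathcal I)+o(1)$. Next,

$$\begin{aligned}nH(S)+I(M;Z^n)&\ge I(M,S^n;Z^n)\\&\overset{(a)}\ge\sum_{i=1}^n\Big[H(Z_i|Z^{i-1},S^{i-1})-H(Z_i|X_{1,i},X_{2,i},S_i)\Big]\\&\overset{(b)}=nI(X_1,X_2,S;Z|U,Q_1,Q_2).\end{aligned}$$

Step (a) uses that the encoders are deterministic. For (b), separability shows that $Z^{i-1}$ determines $(G_1^{i-1},G_2^{i-1})$. It also shows that $Z^{i-1}$ is independent of $Z_i$ given these sequences and $S^{i-1}$. This proves (11).

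*Converse for Theorem 3.* Write $\bar Z=(Z,X_1',X_2')$, and define

$$n\rho_j=H(M_j|S^n,\bar G_j^n),\qquad n\sigma_j=I(M_j;\bar G_j^n|S^n).$$

Then $R_j=\rho_j+\sigma_j$. Apply (16) to the channel with links. By conditional independence, its left side is $n(\rho_{\mathcal J}+\sigma_{\mathcal J\setminus\mathcal I})$.

On its right side, the inputs of all links outside $\mathcal J\setminus\mathcal I$ are in the conditioning. The links therefore contribute at most $c_{\mathcal J\setminus\mathcal I}$ per channel use. Dropping $Q_{\mathcal I}$ and the link variables from the conditional entropy of $Y$ bounds the rest by $\Phi(\mathcal J,\mathcal I)$. This is the second line of (13).

For the first line,

$$n(\sigma_1+\sigma_2)\le I(M;\bar Z^n|S^n)\le I(M;\bar Z^n)+H(S^n|Z^n)\le nH(S|Z,U)+o(n).$$

This completes both proofs. ∎

## Appendix E: Proof of Example 1

The receiver is informed, and the tap is separable with $G_j=SX_j$. Even without secrecy,

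$$R_1+R_2\le\max I(X_1,X_2;Y|S)=5/12.$$

*Achievability.* In Theorem 2, take $X_2=0$, constant $U$ and $Q_2$, and $Q_1\sim\mathrm{Bernoulli}(2/3)$. Let $\Pr\{X_1=1|Q_1,S\}=\tfrac34Q_1$. Then $X_1$ is uniform, and

$$I(X_1;Y|S)=\tfrac5{12},\qquad I(X_1;Y,G_1|S,Q_1)=\tfrac59h(\tfrac14)>0.45.$$

Condition (11) holds because

$$H(Z|Q_1)=\tfrac23h(\tfrac58)<0.637<0.650<H(S).$$

Hence $(5/12,0)$ lies in $\mathcal C_{\rm det}$ and, by Lemma 2, in $\mathcal R$. Symmetry and time sharing give the whole triangle.

*The bounds without forwarding.* Put $R=R_1+R_2$. We first show that, before convexification, every pair in these bounds satisfies

$$R\le I(T;Y|S),\qquad R\le H(S|Z,Q)+I(T;Y|S,Q)-I(T;Z|S,Q).\tag{17}$$

Here $T$ is independent of $S$, the variable $Q$ is a function of $T$, and $T-(X_1,X_2,S)-(Y,Z)$ is a Markov chain.

For $\mathcal R^\circ$, take $Q=(Q_0,Q_1,Q_2)$ and $T=(Q,U_0,U_1,U_2)$. The upper set $\{A_1,A_2,B_1,B_2\}$ gives the first inequality. The upper set $\{B_0,B_1,B_2\}$ and (4) give

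$$R\le I(B;Y|A)-I(B;Z|A).$$

Since $Y$ contains $S$, adjoining $S$ to $B$ cannot decrease this difference. The difference then equals $H(S|Z,Q,V_0)+I(T;Y|S,Q)-I(T;Z|S,Q)$, which gives the second inequality.

This covers $\mathcal R_1$, $\mathcal R_{21}$ and the bound of [9], by Proposition 1. The printed sum bounds of $\mathcal R_{22}$ and $\mathcal R_{23}$ are (17) with $T=(U_1,U_2)$ and $Q=U_1$ or $Q=U_2$.

Each part of the printed $\mathcal R_3$ gives $R\le I(T;Y|S,Q)-I(T;Z|Q)$, where $T=(U,U_1,U_2)$ and $Q$ is $U$, $(U,U_1)$ or $(U,U_2)$. This implies (17), since $I(T;Z|S,Q)-I(T;Z|Q)\le H(S|Z,Q)$.

*Evaluation of (17).* Its second bound equals $H(S)+I(T;Y|S,Q)-I(T,S;Z|Q)$. Replacing $Z$ by its function $D=S(X_1\oplus X_2)$ can only increase this expression. Put

$$a=\Pr\{D=1|Q,S=1\},\quad\bar a=\mathbb Ea,\quad t=H(D|T,S),\quad\phi(x)=h(\tfrac56x)-\tfrac5{12}h(x).$$

Then (17) implies

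$$R\le\tfrac5{12}h(\bar a)-\tfrac t2,\qquad R\le h(\tfrac16)-\mathbb E\phi(a)+\tfrac t2.\tag{18}$$

The sign of $\phi''(x)$ is that of $x-6/7$, and $\phi'(9/10)=0$. On $[6/7,1]$ we therefore have

$$\phi(x)\ge\phi(\tfrac9{10})=h(\tfrac14)-\tfrac5{12}h(\tfrac1{10})>0.615.$$

Since $\phi(0)=0$ and $\phi$ is concave on $[0,6/7]$, it follows that $\phi(x)\ge0.615x$ on all of $[0,1]$.

Multiply the first inequality in (18) by $12/5$ and add the second. As $t\ge0$,

$$\tfrac{17}5R\le h(\tfrac16)+h(\bar a)-0.615\,\bar a\le h(\tfrac16)+\log\big(1+2^{-0.615}\big)<1.376.$$

Thus $R<0.4048$. Taking convex hulls and closures leaves the sum rate below $0.405$. ∎
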